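# Local Tomography of Arbitrary Networks under Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the recovery of the links among a few probed nodes of a dynamical network whose other nodes are hidden. Existing guarantees require the hidden part to be, for example, symmetric, random, acyclic or small. We show that, for the first-order diffusion model with independent and identically distributed inputs, Gaussianity of the inputs is the only obstruction. For every non-Gaussian input law of finite variance, the weight of a link can be estimated from the signals at its two endpoints. The guarantee is uniform over all directed networks, of all sizes, with nonnegative weights and row sums at most $\rho<1$, and the law need not be known. For Gaussian inputs, even the presence of a link is not identifiable. If the inputs are non-Gaussian with sub-Gaussian tails, the weights may have either sign, and an explicit estimator recovers the subgraph on $S$ probes from $O(a_{\min}^{-2}\log S)$ samples, where $a_{\min}$ is the weakest probed link. This order cannot be improved in general, even when no node is hidden. For bounded inputs, we also obtain size-independent guarantees for nonlinear networks.

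**Index Terms.** Topology inference, local tomography, low-observability, latent nodes, directed networks, non-Gaussian inputs, sample complexity.

## I. Introduction

In a networked dynamical system, each node updates its state from the states of its neighbors. When the network is large, only a few nodes can be probed, and *local tomography* is the problem of finding the links among them from their signals. The difficulty is that hidden nodes feed the probes, and can correlate two of them just as a link would.

Santos, Matta and Sayed [1] asked when this problem is well-posed. They proved that it is when the weights are symmetric and the hidden part is a sparse Erdős–Rényi graph. Later results rest on other assumptions about the hidden part. Such assumptions concern precisely the portion of the system that cannot be inspected. This article shows that, unless the inputs are Gaussian, no assumption on the hidden topology is needed.

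### A. Preview of the Main Result

We consider the model of [1],

$$\boxed{y_t=Ay_{t-1}+x_t}\tag{1}$$

where the inputs $x_v(t)$ are i.i.d. over nodes and time, and the absolute row sums of $A$ are at most $\rho<1$. Fix two probes $i,j$, and put $Y=y_j(0)$ and $Z=y_i(1)$. The input $x_j(0)$ enters $Y$ with coefficient $1$ and enters $Z$ with coefficient $a_{ij}$. Every other input enters $Y$ with a coefficient of modulus at most $\rho$.

Suppose that the moment generating function of the inputs has complex zeros, and let $\zeta$ be one of smallest modulus. Then $e^{\zeta Y}$ is orthogonal to everything independent of $x_j(0)$. If $\zeta$ is simple, it follows that

$$\boxed{a_{ij}=\frac{\mathbb E[Ze^{\zeta Y}]}{\mathbb E[Ye^{\zeta Y}]}}\tag{2}$$

The denominator is nonzero because every other input is evaluated inside the zero-free disc. For the same reason, $\zeta$ is a smallest zero of $z\mapsto\mathbb E e^{zY}$, so it can be located from the data. Identity (2) is exact for every network.

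Laplace, exponential and Poisson inputs have no such zero, and heavy-tailed inputs have no moment generating function. A different argument covers all of them. The results are as follows.

- *Well-posedness.* Local tomography is possible uniformly over all nonnegative networks if and only if the input law is not Gaussian.
- *Sample complexity.* For non-Gaussian inputs with sub-Gaussian tails, the hidden nodes cost at most a constant factor, whatever their number and arrangement.
- *Nonlinear dynamics.* For bounded inputs, two probes also suffice in contracting nonlinear networks that are diffuse or cooperative.

### B. Related Work

*Tomography from correlations.* The truncated Granger estimator and its relatives are consistent for symmetric weights on Erdős–Rényi graphs [1]–[3]; see the survey [4]. For symmetric $A$, Chen, Wang and Shen [5] observed that the difference of the lag-one and lag-three correlations is exactly proportional to $A$. Structured noise is treated in [6], again under symmetry. For directed networks, [7] assumes an acyclic hidden subnetwork, and [8] imposes structural conditions on the hidden agents. Theorem 1 iii) shows that correlations cannot suffice in general.

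*Non-Gaussian models with hidden variables.* The closest work is that of Geiger, Zhang, Gong, Janzing and Schölkopf [9]. They identify the probed block of a non-Gaussian autoregression when there are at most as many hidden nodes as probes and two rank conditions hold. Their inputs may have different laws, and they give no finite-sample bound. Static models are treated in [10], where identification holds up to finitely many alternatives, and in [11], where it is generic. The arguments of [9], [10] use the uniqueness theorem for finite linear mixtures [12]. Here two probes face an unbounded number of sources, and no network is excluded as nongeneric.

*Origin of the tools.* Comparing identically distributed linear forms through their largest coefficients goes back to Marcinkiewicz [13] and Linnik (see [12]). Functions orthogonal to all translates of a law are classical in the study of incomplete location families [14], and appear in recent work on component analysis [15]. Non-Gaussian treatment noise yields higher-order orthogonal moments in [16], [17], where the confounders are observed. Reading causal direction from extreme values, as in Theorem 2 ii), is in the spirit of [18]. We know of no earlier guarantee for (1) that is uniform over all directed hidden networks.

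### C. Motivating Example: Adaptive Diffusion with Binary Data

In the diffusion strategy described in [1], $A=(1-\alpha)W$, where $W$ is row-stochastic and $\alpha$ is the step-size. With equiprobable binary data, the inputs are $\pm\alpha$, and (2) becomes

$$a_{ij}=\frac{\mathbb E[Z\sin(\pi Y/2\alpha)]}{\mathbb E[Y\sin(\pi Y/2\alpha)]}.$$

This holds for every $W$, including the nonsymmetric rule in which each node averages its neighbors uniformly.

## II. Notation and Definitions

### A. Symbols

The imaginary unit is $\iota$, and $\oint_r G$ denotes $(2\pi\iota)^{-1}\int_{|z|=r}G(z)\,dz$. The Wasserstein distance of order one is $W_1$. Constants $c,C$ may change from line to line, but never depend on the network or its size $N$.

For a law $\mu$, let $\chi$ be its characteristic function and $\varphi(z)=\int e^{zx}d\mu(x)$. Point masses count as Gaussian. The law is *$K$-sub-Gaussian* if $\varphi(s)\le e^{K^2s^2/2}$ for all real $s$.

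Let $\mathscr S(K,R_0)$ be the set of $K$-sub-Gaussian laws for which $\varphi$ has a zero of modulus at most $R_0$. Every non-Gaussian sub-Gaussian law lies in such a set. Indeed, a zero-free entire function bounded by $e^{K^2|z|^2/2}$ is the exponential of a polynomial of degree at most two.

### B. Classical Results

**(R1)** If $e^P$ is a characteristic function and $P$ is a polynomial, then $\deg P\le2$ (Marcinkiewicz [13]).

**(R2)** Independent summands of a Gaussian variable are Gaussian (Cramér; see [12]).

**(R3)** If the support of $\mu$ has convex hull $[\alpha,\beta]$, then $\varphi$ has $(\beta-\alpha)r/\pi+o(r)$ zeros in $|z|\le r$, counted with multiplicity. This is Titchmarsh's theorem [19], applied to the convolution of $\mu$ with a uniform law.

**(R4)** An entire function $G$ with $\log^+\max_{|z|=r}|G|=o(r)$ that is bounded on $\mathbb R$ is constant [20].

**(R5)** Suppose a function of independent variables changes by at most $\lambda_k$ when the $k$-th variable changes. Then its variance is at most $\sum\lambda_k^2$, and it deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum\lambda_k^2)$ [21].

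## III. Problem Formulation

We observe the stationary solution $y_t=\sum_{s\ge0}A^sx_{t-s}$ of (1).

**Property 1 (Bounded norm).** $\max_v\sum_u|a_{vu}|\le\rho<1$.

We write $\mathscr A_\rho$ for the set of real square matrices, *of all sizes*, with Property 1, and $\mathscr A_\rho^+$ for the nonnegative ones.

**Property 2 (Inputs).** The $x_v(t)$ are i.i.d. with an unknown law $\mu$ of mean zero and finite positive variance.

For probes $i,j$, put $(Y_t,Z_t)=(y_j(t),y_i(t+1))$, $(Y,Z)=(Y_0,Z_0)$ and $a=a_{ij}$.

**Lemma 1 (Representation).** *Let $\xi_0=x_j(0)$, let $\xi_1,\xi_2,\dots$ enumerate the other inputs, and put $C_0=2/(1-\rho)$. Then*

$$(Y,Z)=(1,a)\,\xi_0+\sum_{k\ge1}(b_k,c_k)\,\xi_k,\qquad |b_k|\le\rho,\qquad\sum_{k\ge1}(|b_k|+|c_k|)\le C_0.\tag{3}$$

*If $A$ is nonnegative, then $b_k\ge0$ and $c_k\ge ab_k$.*

*Proof:* See Appendix A.

**Problem.** Given the signals at a set $\mathcal S$ of $S$ probes, can we determine the submatrix $A_{\mathcal S}$, with a guarantee that depends neither on $N$ nor on the rest of $A$?

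## IV. Main Result

**Theorem 1 (Local tomography of arbitrary networks).** *Fix $\rho\in(0,1)$. The estimators below use only $(Y_t,Z_t)_{t=1}^n$ and do not know $\mu$.*

*i) There is an estimator $\hat a_n$, depending only on $\rho$, such that for every non-Gaussian $\mu$ with Property 2 and every $\epsilon>0$,*

$$\boxed{\lim_{n\to\infty}\ \sup_{A\in\mathscr A_\rho^+}\mathbb P\big[|\hat a_n-a_{ij}|>\epsilon\big]=0}$$

*ii) For all $K,R_0$ there is $C=C(K,R_0,\rho)$ such that, for all $\mu\in\mathscr S(K,R_0)$, $n\ge1$ and $\delta\in(0,1)$, the output $\hat a$ of Algorithm 1 satisfies*

$$\boxed{\sup_{A\in\mathscr A_\rho}\mathbb P\left[|\hat a-a_{ij}|>C\sqrt{\frac{\log(2/\delta)}{n}}\,\right]\le\delta}$$

*iii) Let $\mu$ be Gaussian and $i\ne j$. For every integer $d\ge1$ there are $A,\tilde A\in\mathscr A_\rho^+$ on $2d+2$ nodes, with all nonzero entries in $[\rho^3/(54d),1/d]$, such that $a_{ij}=0<\tilde a_{ij}$ and the process $(y_i(t),y_j(t))_{t\in\mathbb Z}$ has the same law under both.*

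*Proof:* See Appendices B and C.

### A. Outline of the Main Proof

For part i), we enlarge the set of networks to a compact set of representations (3). It then suffices to show that the law of $(Y,Z)$ determines $a$ on this set.

Suppose two representations give the same law, with $a<\tilde a$. The gap between the coefficients $1$ and $\rho$ forces $\log|\chi|$ to be finite everywhere and of polynomial growth. This allows us to isolate, by averaging, the inputs whose slope $c_k/b_k$ is exactly $a$. The second representation has none, since all its slopes are at least $\tilde a$. The inputs of slope $a$ in the first must therefore be Gaussian, which is a contradiction.

For part ii), we replace (2) by a ratio of contour integrals, which remains stable when zeros are multiple or close together. Part iii) is an explicit construction.

## V. Applying Theorem 1

### A. The Estimator

**Algorithm 1.** Set $q=\rho^{-1/5}$, $B=\lceil32\log(2/\delta)\rceil$ and $\ell=\lfloor n/B\rfloor-1$. If $\ell<1$, output $0$. Otherwise, for $\beta=1,\dots,B$, put $t_\beta=(\beta-1)(\ell+1)$ and process the block of times $t_\beta+1,\dots,t_\beta+\ell$ as follows.

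1. Form $\hat L(z)=\ell^{-1}\sum_te^{zY_t}$ and $\hat Q(z)=\ell^{-1}\sum_tZ_te^{zY_t}$.
2. Let $\hat R$ be the smallest modulus of a zero of $\hat L$. If there is no zero, the block returns $0$.
3. Let $\hat r$ be the smallest maximizer of $\min_{|z|=r}|\hat L(z)|$ over $r\in[q\hat R,q^4\hat R]$.
4. Return the real part of $\big(\oint_{\hat r}\hat Q/\hat L\big)\big/\big(\oint_{\hat r}\hat L'/\hat L\big)$.

Output the median of the $B$ values, clipped to $[-1,1]$.

### B. Recovering the Probed Subgraph

**Corollary 1.** *Let $\mu\in\mathscr S(K,R_0)$ and $A\in\mathscr A_\rho$, and let the nonzero entries of $A_{\mathcal S}$ have modulus at least $a_{\min}\le\rho$. Then the support and signs of $A_{\mathcal S}$ can be recovered with probability at least $1-\delta$ from*

$$n\ge Ca_{\min}^{-2}\log(2S/\delta)$$

*samples. Conversely, there is $\mu\in\mathscr S(1,3)$ for which, even with no hidden nodes, success probability $1/2$ requires $(n+1)a_{\min}^2\ge\frac12\log(S(S-1))-\log2$.*

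*Proof:* See Appendix C.

**Remark 1 (Unequal input laws).** Part ii) extends to $K$-sub-Gaussian laws that vary with the node. Suppose the smallest zero at node $j$ has modulus $R\le R_0$, and no node has a zero of modulus below $\sqrt\rho\,R$. The proof then applies unchanged with $\sqrt\rho$ in place of $\rho$. In particular, the hidden inputs may be Gaussian.

### C. Beyond Theorem 1

Consider now the nonlinear network

$$y_v(t)=F_v(y_{t-1})+x_v(t).\tag{4}$$

Let $\mathscr B_K$ be the set of laws on $[-K,K]$ with mean zero and variance at least one, and put $K_1=2K/(1-\rho)$.

**Property 3.** The inputs are independent, and those at node $v$ have a common unknown law $\mu_v\in\mathscr B_K$. Moreover $|F_v(0)|\le K$, and for some $A\in\mathscr A_\rho^+$,

$$|F_v(y)-F_v(y')|\le\sum_ua_{vu}|y_u-y'_u|\qquad\text{on }[-K_1,K_1]^N.$$

By contraction, (4) has a unique stationary solution in this cube. All conditions on the $F_v$ refer to the cube.

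Define the average effect $\bar a_{ij}=\mathbb E[x_j(0)y_i(1)]$. It vanishes when $a_{ij}=0$. If the difference quotients of $F_i$ in $y_j$ have a constant sign and modulus at least $\kappa a_{ij}$, then $|\bar a_{ij}|\ge\kappa a_{ij}$.

**Theorem 2 (Nonlinear networks).** *Fix $K$ and $\rho$, and assume Property 3. The procedures below use only the probes $i,j$ at times $0,\dots,n+1$, and know neither the $F_v$ nor the $\mu_v$.*

*i) (Diffuse networks.) For every $\epsilon>0$ there are $\eta,C>0$ and an estimator $\hat a$ with the following property. If $a_{vu}\le\eta$ for all $u\ne v$, then for all $n$ and $\delta\in(0,1)$,*

$$\mathbb P\left[|\hat a-\bar a_{ij}|>\epsilon\,a_{ij}+C\sqrt{\log(2/\delta)/n}\,\right]\le\delta.$$

*ii) (Cooperative networks.) For every $\tau>0$ there are $c,C>0$ and a test with the following property. If every $F_v$ is nondecreasing in every argument, the test distinguishes $a_{ij}=0$ from the hypothesis that all difference quotients of $F_i$ in $y_j$ are at least $\tau$, with error probability at most $Ce^{-cn}$.*

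*Proof:* See Appendix D.

In part i), the bias is proportional to the link being estimated, so it vanishes on absent links. Taking $\epsilon=\kappa/2$ gives support recovery from $O(a_{\min}^{-2}\log S)$ samples. The row sums and self-loops need not be small.

## VI. Comparison with the Results in [1]

Theorem 1 keeps the dynamics, the input model and the bounded-norm property of [1]. It removes symmetry, the Erdős–Rényi model, the sparsity condition and the use of exact correlations. For weights of order $1/(Np_N)$, where $p_N$ is the connection probability in [1], Corollary 1 uses $O((Np_N)^2\log S)$ samples.

The consistency of sequential probing was left open in [1] for the Granger estimator. For the present estimators it is immediate, since each pair is processed separately.

The additional hypothesis is non-Gaussianity, and part iii) shows that it is necessary. For Gaussian inputs, structural assumptions such as those of [1], [5] remain essential.

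Our constants come partly from compactness, and we do not quantify how they deteriorate as $\rho\to1$ or as $\mu$ approaches a Gaussian law. Theorem 1 i) and Theorem 2 ii) give no explicit dependence on $\epsilon$ or $\tau$. The optimal rate for inputs that are not sub-Gaussian remains open.

## Appendix A. Some Useful Lemmas

*Proof of Lemma 1.* For $t\ge0$, the input $x_v(-t)$ enters $(Y,Z)$ with coefficients $([A^t]_{jv},[A^{t+1}]_{iv})$. The input $x_i(1)$ enters with coefficients $(0,1)$, and no other input enters. The absolute row sums of $A^t$ are at most $\rho^t$, which gives (3). If $A$ is nonnegative, then $[A^{t+1}]_{iv}\ge a_{ij}[A^t]_{jv}$. ∎

**Lemma 2 (Averages).** *Let $e_n(g)=\mathbb E\big|n^{-1}\sum_{t=1}^ng(Y_t,Z_t)-\mathbb Eg(Y,Z)\big|^2$.*

*a) If $g(y,y')=e^{\iota(sy+uy')}$, then $e_n(g)\le C(1+|s|+|u|)/n$, where $C$ depends on $\rho$ and the variance of $\mu$.*

*b) If $\mu$ is $K$-sub-Gaussian, $|z|\le R$, and $g(y,y')$ is $e^{zy}$ or $y'e^{zy}$, then $e_n(g)\le C(K,R,\rho)/n$. This remains true, with the same centering, if the recursion is started from $y_0=0$.*

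*Proof.* For $h\ge1$, obtain $(Y_t,Z_t)^{[h]}$ by setting to zero all inputs at times at most $t-h$. Each coordinate changes by a linear form whose coefficients have $\ell^1$-norm at most $\rho^h/(1-\rho)$.

In case a), $g$ therefore changes by at most $C(|s|+|u|)\rho^h$ in $L^2$. In case b), it changes by at most $C\rho^h$ in $L^2$. This follows from the mean value theorem and the Cauchy–Schwarz inequality, since a linear form of $\ell^1$-norm $\lambda$ is $\lambda K$-sub-Gaussian.

The pair $(Y_{t+h+1},Z_{t+h+1})^{[h]}$ is independent of $(Y_t,Z_t)$. So the covariances at lag $h+1$ obey bounds of the same form, and summing them proves the stationary claims.

If $y_0=0$, the pair at time $t$ is $(Y_t,Z_t)^{[t]}$. The same covariance bound applies, and the $t$-th term has bias $O(\rho^t)$. ∎

**Lemma 3 (Good circles).** *Given $K',R_1,\lambda>0$, there is $c_*>0$ with the following property. If $L$ is entire, $L(0)=1$ and $|L(z)|\le e^{K'|z|^2}$, then every interval of length at least $\lambda$ in $[0,R_1]$ contains a radius $r$ with $\min_{|z|=r}|L|\ge c_*$.*

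*Proof.* Otherwise there are functions $L_m$ and intervals $J_m$ with $\sup_{r\in J_m}\min_{|z|=r}|L_m|\to0$. Along a subsequence, the $J_m$ contain a common open interval and, by Montel's theorem, $L_m\to L$ locally uniformly. Since $L(0)=1$, some radius in that interval carries no zero of $L$. This is a contradiction. ∎

**Lemma 4 (Approximating the input).** *Let $\mu\in\mathscr B_K$ and $\epsilon>0$. There are a polynomial $P$ and a radius $r$, with $\varphi\ne0$ on $|z|=r$, such that $w(u)=\oint_rP(z)e^{zu}/\varphi(z)$ satisfies $\int|w(u)-u|\,d\mu(u)<\epsilon$.*

*Proof.* Let $\mathcal W$ be the span of the functions $u^ke^{\zeta u}$, where $\zeta$ is a zero of $\varphi$ and $k$ is less than its multiplicity. Every element of $\mathcal W$ has the stated form: take $r$ large, and choose $P$ by Hermite interpolation so that $P/\varphi$ has the required principal parts. Since $\mu$ has mean zero, the Hahn–Banach theorem reduces the lemma to showing that any $h$ with $|h|\le1$ that annihilates $\mathcal W$ is $\mu$-a.e. constant.

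For such an $h$, the function $G(z)=\varphi(z)^{-1}\int h(u)e^{zu}d\mu(u)$ is entire, and

$$\log^+|G(z)|\le\log\varphi(\operatorname{Re}z)-\log|\varphi(z)|.$$

In particular, $|G|\le1$ on $\mathbb R$. Let $[\alpha,\beta]$ be the convex hull of the support of $\mu$. Since $\log\varphi(s)\le\max(\alpha s,\beta s)$, the mean of $\log\varphi(\operatorname{Re}z)$ over $|z|=r$ is at most $(\beta-\alpha)r/\pi$. By Jensen's formula and (R3), the mean of $\log|\varphi(z)|$ is $(\beta-\alpha)r/\pi+o(r)$.

Thus the mean of $\log^+|G|$ is $o(r)$. By subharmonicity, its maximum on $|z|=r$ is at most three times its mean on $|z|=2r$. So (R4) shows that $G$ is constant. The measure $(h-G(0))\,d\mu$ then has zero Laplace transform, and $h$ is constant. ∎

## Appendix B. Proof of Theorem 1 i)

*Step 1: A compact model.* Let $\Theta$ be the set of all $\theta=(a,(b_k,c_k)_{k\ge1})$ such that

$$0\le a\le\rho,\qquad0\le b_k\le\rho,\qquad c_k\ge ab_k,\qquad\sum_k(b_k+c_k)\le C_0,$$

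and $b_k+c_k$ is nonincreasing. This set is compact in the product topology, and $b_k+c_k\le C_0/k$. By Lemma 1, after reordering, every $A\in\mathscr A_\rho^+$ gives a point of $\Theta$.

Let $\mathscr M_m$ be the set of laws with mean zero, variance at most $m$, and Lévy distance at least $1/m$ from every centered Gaussian law. These sets are weakly compact and increase with $m$. Every non-Gaussian law with Property 2 lies in one of them.

For $(\mu,\theta)\in\mathscr M_m\times\Theta$, the vector (3) has characteristic function

$$\Psi_{\mu,\theta}(s,u)=\chi(s+au)\prod_{k\ge1}\chi(b_ks+c_ku).$$

We have $|1-\chi(b_ks+c_ku)|\le m(|s|+|u|)^2C_0^2/k^2$. So $\Psi_{\mu,\theta}$ depends continuously on $(\mu,\theta)$, pointwise and hence in $L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^2$.

Steps 2–4 prove that

$$\boxed{\Psi_{\mu,\theta}=\Psi_{\tilde\mu,\tilde\theta}\ \Longrightarrow\ a=\tilde a}\tag{5}$$

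for any two points of $\mathscr M_m\times\Theta$. Suppose, to the contrary, that the functions agree and $a<\tilde a$.

*Step 2: Polynomial growth.* Let $s_*\in(0,\infty]$ be the first positive zero of $\chi$, with $s_*=\infty$ if there is none. It is also the first positive zero of $\Psi_{\mu,\theta}(s,0)$, so it is the same for $\mu$ and $\tilde\mu$.

On $(-s_*,s_*)$, the functions $f=\log|\chi|$ and $\tilde f=\log|\tilde\chi|$ are even, twice continuously differentiable, and zero at the origin. For $|s|<s_*$ and $u$ small enough,

$$f(s+au)+\sum_kf(b_ks+c_ku)=\tilde f(s+\tilde au)+\sum_k\tilde f(\tilde b_ks+\tilde c_ku).\tag{6}$$

Near any point $(s,0)$, all arguments stay in a compact subinterval of $(-s_*,s_*)$. Since the coefficients are summable, we may differentiate term by term.

Let $\Gamma(r)=\max_{|s|\le r}(|f'(s)|+|\tilde f'(s)|)$. Differentiating (6) in $s$ and in $u$ at $u=0$, and using $b_k,\tilde b_k\le\rho$, we obtain for $|s|\le r<s_*$

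$$|f'(s)-\tilde f'(s)|\le2C_0\Gamma(\rho r),\qquad|af'(s)-\tilde a\tilde f'(s)|\le2C_0\Gamma(\rho r).$$

Solving for $f'(s)$ and $\tilde f'(s)$ gives

$$\Gamma(r)\le\frac{8C_0}{\tilde a-a}\,\Gamma(\rho r),\qquad r<s_*.\tag{7}$$

If $s_*$ were finite, (7) would make $f'$, and hence $f$, bounded on $(-s_*,s_*)$. This contradicts $\chi(s_*)=0$. So $s_*=\infty$, and (6) holds on all of $\mathbb R^2$. Iterating (7) shows that, for some $p\ge2$,

$$|f(s)|+|\tilde f(s)|\le C(s^2+|s|^p).\tag{8}$$

*Step 3: Isolating one slope.* Replace $s$ by $s-au$ in (6):

$$f(s)+\sum_kf\big(b_ks+(c_k-ab_k)u\big)=\tilde f\big(s+(\tilde a-a)u\big)+\sum_k\tilde f\big(\tilde b_ks+(\tilde c_k-a\tilde b_k)u\big).\tag{9}$$

On the right, every term with a positive coefficient of $s$ has a positive coefficient of $u$, because $\tilde c_k-a\tilde b_k\ge(\tilde a-a)\tilde b_k$.

Let $\psi_1$ be any Schwartz function whose Fourier transform vanishes on some interval $[-\omega_0,\omega_0]$. Fix a Schwartz function $\psi_2$ with integral one and Fourier transform supported in $[-1,1]$. For $h\in\{f,\tilde f\}$, $0\le b\le1$, $c\ge0$ and $\lambda>0$, put

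$$I_\lambda(h;b,c)=\iint h(bs+\lambda cu)\,\psi_1(s)\psi_2(u)\,ds\,du.$$

There are three cases.

- If $b=0$, then $I_\lambda=0$, because $\int\psi_1=0$.
- If $b>0$ and $\lambda c>b/\omega_0$, then $I_\lambda=0$. Indeed, $I_\lambda$ is the integral of $h$ against a convolution whose Fourier transform is $\hat\psi_1(b\omega)\hat\psi_2(\lambda c\omega)$, and this product vanishes identically.
- If $b>0$ and $\lambda c\le b/\omega_0$, then (8) gives $|I_\lambda|\le Cb^2$, with $C$ independent of $b,c,\lambda$.

Replace $u$ by $\lambda u$ in (9) and integrate against $\psi_1(s)\psi_2(u)$. Termwise integration is justified by (8). Now let $\lambda\to\infty$. Since $\sum b_k^2$ and $\sum\tilde b_k^2$ are finite, dominated convergence applies to both series. Only terms with $b>0$ and $c=0$ survive, and there are none on the right. Therefore

$$\int F(s)\psi_1(s)\,ds=0,\qquad F(s)=f(s)+\sum_{k:\,c_k=ab_k}f(b_ks).$$

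*Step 4: The inputs are Gaussian.* The function $F$ is continuous and of polynomial growth. By Step 3, its distributional Fourier transform is supported at the origin, so $F$ is a polynomial.

Let $X=\xi_0+\sum_{k:\,c_k=ab_k}b_k\xi_k$, and let $X'$ be an independent copy. Then $e^{2F}$ is the characteristic function of $X-X'$. By (R1), $X-X'$ is Gaussian, and by (R2) so is $\xi_0$. This contradicts $\mu\in\mathscr M_m$ and proves (5).

*Step 5: The estimator.* Let $\hat\Psi$ be the empirical characteristic function of the $n$ pairs. Find the smallest $m$ for which some $(\mu',\theta')\in\mathscr M_m\times\Theta$ satisfies

$$\|\hat\Psi-\Psi_{\mu',\theta'}\|_{L^2(\gamma)}\le n^{-1/4}.$$

Output the smallest coordinate $a'$ among these points, or $0$ if there is no such $m$.

Let the true law lie in $\mathscr M_{m_0}$. By Lemma 2 a) and Markov's inequality, the true point satisfies the displayed bound with probability at least $1-Cn^{-1/2}$, uniformly in $A$. On that event, the selected point lies in $\mathscr M_{m_0}\times\Theta$, and its characteristic function is within $2n^{-1/4}$ of the true one.

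By (5) and compactness, any two points of $\mathscr M_{m_0}\times\Theta$ with $|a-a'|\ge\epsilon$ have characteristic functions at distance at least some $c(m_0,\epsilon,\rho)>0$. So the error is less than $\epsilon$ once $2n^{-1/4}<c(m_0,\epsilon,\rho)$. ∎

## Appendix C. Proof of Theorem 1 ii), iii) and Corollary 1

### Part ii)

*Step 1: An exact identity.* Let $R\le R_0$ be the smallest modulus of a zero of $\varphi$. Since $|\varphi(z)-1|\le C(K)|z|$ on the unit disc, $R\ge c(K)>0$. Put

$$L(z)=\mathbb Ee^{zY},\qquad Q(z)=\mathbb E[Ze^{zY}],\qquad M(z)=\prod_{k\ge1}\varphi(b_kz).$$

The product converges locally uniformly and has no zero in $|z|<R/\rho$. Also $L=\varphi M$, so $R$ is the smallest modulus of a zero of $L$.

By (3), the pair $(Y-\xi_0,Z-aY)$ is independent of $\xi_0$. Hence $Q=aL'+\varphi H$, where $H(z)=\mathbb E[(Z-aY)e^{z(Y-\xi_0)}]$ is entire. Dividing by $L$ gives

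$$Q/L=aL'/L+H/M.\tag{10}$$

Let $R<r<R/\rho$, with $L\ne0$ on $|z|=r$. Then $H/M$ is analytic in the disc, so

$$\boxed{\oint_rQ/L=a\,\nu(r),\qquad\nu(r)=\oint_rL'/L\ge1}\tag{11}$$

If the smallest zero is simple, taking residues there in (10) gives (2).

*Step 2: Stability within one block.* Put $R_1=R_0/\rho$ and

$$\Delta=\max_{|z|\le R_1}\big(|\hat L-L|+|\hat Q-Q|\big).$$

The variables $Y$ and $Z$ are $K/(1-\rho)$-sub-Gaussian, so $|Q|\le C$ on this disc, and Lemma 3 applies to $L$. It gives $c_*=c_*(K,R_0,\rho)$ and radii

$$r_1\in[R/q,R],\qquad r_2\in[R,qR],\qquad r_3\in[q^2R,q^3R],$$

such that $|L|\ge c_*$ on the three circles. In particular, $r_1<R<r_2$.

Assume $\Delta\le c_*/4$. By Rouché's theorem, $\hat L$ has no zero in $|z|\le r_1$ and has a zero in $|z|<r_2$. Hence $R/q<\hat R<qR$. The interval $[q\hat R,q^4\hat R]$ therefore contains $r_3$ and lies inside $(R,R/\rho)$.

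By the choice of $\hat r$, we have $|\hat L|\ge3c_*/4$ on $|z|=\hat r$, and so $|L|\ge c_*/2$ there. Rouché's theorem gives $\oint_{\hat r}\hat L'/\hat L=\nu(\hat r)$. By (11), the value returned by the block differs from $a$ by at most

$$R_1\max_{|z|=\hat r}\big|\hat Q/\hat L-Q/L\big|\le C\Delta.\tag{12}$$

*Step 3: Independent approximations of the blocks.* In block $\beta$, write $y_{t_\beta+t}=y^\circ_{t_\beta+t}+A^ty_{t_\beta}$, where $y^\circ$ is started from zero at time $t_\beta$. The pairs $(Y_t^\circ,Z_t^\circ)$ in different blocks use disjoint sets of inputs. Define $\Delta_\beta^\circ$ from these pairs, and put $W_t=(1+|Z_t^\circ|)e^{R_1|Y_t^\circ|}$.

By Cauchy's formula, the maximum modulus of an entire function on $|z|\le R_1$ is at most twice its mean modulus on $|z|=2R_1$. Lemma 2 b) thus gives $\mathbb E(\Delta_\beta^\circ)^2\le C/\ell$. Also $\mathbb EW_t^2\le C$. For a suitable $C$, the independent events

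$$\mathcal E_\beta=\Big\{\Delta_\beta^\circ\le C\ell^{-1/2},\ \ \ell^{-1}\sum_tW_t^2\le C\Big\}$$

each have probability at least $7/8$. By (R5), at most $B/4$ of them fail, except with probability $2e^{-B/32}$. The one-sided form of the same inequality improves this to $e^{-B/32}$.

*Step 4: The influence of the past.* Let

$$U_\beta=\sum_{t\ge1}\big(|[A^ty_{t_\beta}]_i|+|[A^ty_{t_\beta}]_j|\big).$$

Expanding $y_{t_\beta}$ gives $U_\beta\le\sum_{v,\,s\ge0}\gamma_{v,s}|x_v(t_\beta-s)|$, with deterministic $\gamma_{v,s}\ge0$ whose sum is at most $w=2/(1-\rho)^2$. A given input occurs with different lags $s$ in different blocks. Hence

$$\sum_\beta U_\beta\le\sum_kw_k|\xi_k|,\qquad w_k\le w,\qquad\sum_kw_k\le wB.$$

Jensen's inequality yields $\mathbb E\exp(w^{-1}\sum_\beta U_\beta)\le(\mathbb Ee^{|\xi_0|})^B$. So $\sum_\beta U_\beta\le C_1B$, except with probability $e^{-B}$. In that case, at most $B/8$ blocks have $U_\beta>8C_1$.

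Consider a block for which $\mathcal E_\beta$ holds and $U_\beta\le8C_1$. Put $d_t=|Y_t-Y_t^\circ|+|Z_t-Z_t^\circ|$, so that $\sum_td_t\le U_\beta$. By the mean value theorem,

$$\Delta_\beta\le\Delta_\beta^\circ+\frac C\ell\sum_td_tW_t\le\Delta_\beta^\circ+\frac C\ell\Big(\sum_tW_t^2\Big)^{1/2}\le C\ell^{-1/2}.$$

At least $5B/8$ blocks satisfy this bound, except with probability $e^{-B/32}+e^{-B}\le\delta$. If $\ell$ exceeds a suitable constant, (12) applies to them, and the median has error at most $C\ell^{-1/2}\le C'\sqrt{\log(2/\delta)/n}$. Otherwise $n\le C\log(2/\delta)$, and the claim holds because the output lies in $[-1,1]$. ∎

### Part iii)

Normalize the input variance to one and put $b=\rho/3$. Take hidden nodes $u_1,\dots,u_d$ and $w_1,\dots,w_d$. Let $\bar u(t)$ and $\bar w(t)$ be the averages of the inputs to these two groups at time $t$.

In $A$, give weight $b/d$ to all links $u_k\to j$, $u_k\to w_l$ and $w_l\to i$, and use no other links. Then

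$$Y_t=x_j(t)+b\bar u(t-1),\qquad Z_t=x_i(t+1)+b\bar w(t)+b^2\bar u(t-1).$$

In $\tilde A$, keep the links $u_k\to j$ and delete the links $u_k\to w_l$. Give weight $c/d$ to each link $w_l\to i$, and add $j\to i$ with weight $\alpha$, where

$$\alpha=\frac{b^3}{d+b^2},\qquad c^2=b^2+b^4-\frac{b^6}{d+b^2}.$$

Then $Y_t$ is unchanged and $Z_t=x_i(t+1)+c\bar w(t)+\alpha Y_t$.

In both networks, the pairs $(Y_t,Z_t)$ are i.i.d. centered Gaussian vectors with

$$\operatorname{Var}Y_t=1+b^2/d,\qquad\operatorname{Cov}(Y_t,Z_t)=b^3/d,\qquad\operatorname{Var}Z_t=1+(b^2+b^4)/d.$$

The observed processes therefore have the same law. The bounds on the entries and row sums follow from $b\le c\le\sqrt2\,b$ and $b^3/(2d)\le\alpha\le b^3/d$. ∎

### Corollary 1

Apply part ii) to each of the $S^2$ entries with failure probability $\delta/S^2$, and threshold at $a_{\min}/2$.

For the converse, let $\mu$ be the law of $(\sigma+g)/\sqrt2$, where $\sigma$ is a uniform sign and $g$ is an independent standard Gaussian. Then $\varphi(z)=\cosh(z/\sqrt2)e^{z^2/4}$, so $\mu\in\mathscr S(1,3)$. By data processing, the Kullback–Leibler divergence of the shift of $\mu$ by $h$ from $\mu$ is at most $h^2$.

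Consider the $S(S-1)$ networks on $S$ nodes with a single off-diagonal entry $a_{\min}$. Conditioning on the signal at the tail of the link shows that each has divergence at most $(n+1)a_{\min}^2$ from the empty network over $n+1$ instants. Fano's inequality gives the claim. ∎

## Appendix D. Proof of Theorem 2

*Preliminary estimates.* By iterating Property 3, $y_v(t)$ is Lipschitz in $x_u(t-s)$ with constant $[A^s]_{vu}$. Consider the average over $n$ instants of a Lipschitz function of $(Y_{t-1},Y_t,Z_t)$. Each input can change this average by at most $C/n$, and these bounds sum to at most $C$. So (R5) applies with $\sum\lambda_k^2\le C/n$.

A finite net of Lipschitz test functions then gives, for each fixed $\epsilon'>0$,

$$\mathbb P\big[W_1(\text{empirical law},\text{true law})>\epsilon'\big]\le Ce^{-cn}\tag{13}$$

for these triples, and hence for their images under any fixed Lipschitz map.

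Write $x=x_j(0)$ and $Y=x+m$, where $m=F_j(y_{-1})$.

### Part i)

*Step 1: A finite list of contours.* Put $\epsilon'=\epsilon/(2K)$. For a law $\pi$ on $[-2K_1,2K_1]$, let $L_\pi(z)=\int e^{zu}d\pi(u)$. Given $(P,r)$, put $w_\pi(u)=\oint_rP(z)e^{zu}/L_\pi(z)$.

For each $\mu\in\mathscr B_K$, choose $(P,r)$ by Lemma 4 with accuracy $\epsilon'$. By continuity, there are $d,c>0$ such that $W_1(\pi,\mu)\le3d$ implies

$$\min_{|z|=r}|L_\pi|\ge c,\qquad\int|w_\pi(u)-u|\,d\pi(u)<\epsilon'.\tag{14}$$

Since $\mathscr B_K$ is compact, finitely many balls, with centers $\mu^{(k)}$ and radii $d_k$, cover it. Let $(P_k,r_k)$ be the associated pairs, and put $d_*=\min d_k$ and $r_*=\max r_k$. This list depends only on $K,\rho,\epsilon$.

*Step 2: The variable $m$ is nearly observable.* Write $A=D+O$, with $D$ its diagonal part. The row sums of $OA^t$ are at most $\rho^{t+1}$. The identity

$$OA^t=OA^{t-1}D+OA^{t-1}O$$

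shows by induction that its entries are at most $(t+1)\eta\rho^t$.

Let $\Phi(s)$ be $F_j(y_{-1})$ with the $j$-th argument replaced by $s\in[-K_1,K_1]$, and put $g_0(s)=\mathbb E\Phi(s)$. The Lipschitz constant of $\Phi(s)$ in $x_u(-1-t)$ is at most $[OA^t]_{ju}$. By (R5),

$$\operatorname{Var}\Phi(s)\le4K^2\sum_{t\ge0}(t+1)\eta\rho^{2t+1}\le C\eta.$$

The function $\Phi-g_0$ is $2$-Lipschitz. A grid of mesh $\eta^{1/3}$, for $\eta\le1$, therefore gives $\mathbb E\sup_s|\Phi(s)-g_0(s)|^2\le C\eta^{2/3}$. Since $m=\Phi(Y_{-1})$,

$$\mathbb E\big(m-g_0(Y_{-1})\big)^2\le C(K,\rho)\,\eta^{2/3}.$$

Let $\mathcal N$ be a finite $\eta^{1/3}$-net, in the uniform norm, of the $1$-Lipschitz maps of $[-K_1,K_1]$ into itself. For $g\in\mathcal N$, put

$$U_t=Y_t-g(Y_{t-1}),\qquad U=U_0=x+e,\qquad e=m-g(Y_{-1}).$$

The variable $e$ is independent of $x$, so $\mathbb EU^2=\mathbb Ex^2+\mathbb Ee^2$. Select the $g\in\mathcal N$ that minimizes $n^{-1}\sum_tU_t^2$. By (13), except with probability $Ce^{-cn}$, the selected $g$ satisfies

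$$\mathbb Ee^2\le C(K,\rho)\,\eta^{2/3}.\tag{15}$$

Here and below, expectations are computed with $g$ held fixed, and deviation bounds are made uniform over the finite set $\mathcal N$.

Now fix $\eta$ so small that (15) implies

$$\mathbb E|e|\le\min(d_*/2,\epsilon'),\qquad|\mathbb Ee^{ze}-1|\le1/2\quad\text{for }|z|\le r_*.\tag{16}$$

This is possible because $|e|\le2K_1$.

*Step 3: The estimator.* Let $\pi$ be the law of $U$, and let $\hat\pi$ be the empirical law of the $U_t$. By (16), $W_1(\pi,\mu_j)\le d_*/2$. By (13), $W_1(\hat\pi,\pi)\le d_*/2$, except with probability $Ce^{-cn}$.

Select the first $k$ with $W_1(\hat\pi,\mu^{(k)})\le2d_k$, and output $0$ if there is none. On the preceding events such a $k$ exists, and (14) holds with $(P_k,r_k)$ for both $\pi$ and $\hat\pi$. Output

$$\hat a=\operatorname{Re}\oint_{r_k}P_k\hat Q/L_{\hat\pi},\qquad\hat Q(z)=n^{-1}\sum_tZ_te^{zU_t},$$

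clipped to $[-K^2,K^2]$, an interval that contains $\bar a_{ij}$.

Put $Q(z)=\mathbb E[Ze^{zU}]$. The maximum of $|L_{\hat\pi}-L_\pi|+|\hat Q-Q|$ on $|z|\le r_*$ has mean $O(n^{-1/2})$, by the pointwise variance bound and Cauchy's formula. It also satisfies the bounded-difference estimates above. Thus, except with probability $\delta/2$, it is at most $C\sqrt{\log(2/\delta)/n}$. By (14), the contour integral is then within a constant multiple of this quantity of

$$\oint_{r_k}P_kQ/L_\pi=\mathbb E[Zw_\pi(U)].$$

*Step 4: The bias.* We have $L_\pi(z)=\mathbb Ee^{zx}\cdot\mathbb Ee^{ze}$, and by (16) the second factor has no zero in the disc. For every real $s$, Cauchy's theorem gives

$$\mathbb Ew_\pi(x+s)=\oint_{r_k}\frac{P_k(z)e^{zs}}{\mathbb Ee^{ze}}=0.$$

Let $Z^0$ be the value of $Z$ when $x$ is replaced by $0$. The pair $(Z^0,e)$ is independent of $x$, so $\mathbb E[Z^0w_\pi(U)]=0$ and $\mathbb E[Z^0x]=0$. Moreover, $|Z-Z^0|\le Ka_{ij}$. By (14) and (16),

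$$\big|\mathbb E[Zw_\pi(U)]-\bar a_{ij}\big|=\big|\mathbb E[(Z-Z^0)(w_\pi(U)-x)]\big|\le2K\epsilon'a_{ij}=\epsilon\,a_{ij}.$$

The exceptional probabilities $Ce^{-cn}$ total at most $\delta/2$ when $n\ge C\log(2/\delta)$. For smaller $n$, the claim follows from the clipping. ∎

### Part ii)

*Step 1: The null hypothesis.* Let $\mathscr P_0$ be the set of laws of $(\xi,0)+V$, where $\xi$ has a law in $\mathscr B_K$ and $V$ is an independent vector in $[-K_1,K_1]^2$. This set is compact in $W_1$. It contains the law of $(Y,Z)=(x,0)+(m,Z)$ whenever $a_{ij}=0$.

The support of a law in $\mathscr P_0$ is a Minkowski sum, and $\xi$ is not constant. So the second coordinate attains its maximum at two or more points of the support.

*Step 2: The alternative.* Let $\mathscr P_1$ be the closure of the set of laws of $(Y,Z)$ under the alternative, over all networks. We show that, for each law in $\mathscr P_1$, this maximum is attained at only one point.

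In each network, write $(Y,Z)=(f,g)(\xi_1,\xi_2,\dots)$, now enumerating all the inputs. Both $f$ and $g-\tau f$ are nondecreasing in every input. Order the inputs so that the Lipschitz bounds $\lambda_k$ for $(f,g)$ decrease. Then $\sum\lambda_k\le C_0$ and $\lambda_k\le C_0/k$.

Let $(f,g)^{[k]}$ be the function on $[-K,K]^k$ obtained by averaging over all inputs after the $k$-th. It has the same monotonicity properties. By (R5), it differs from $(f,g)$ by at most $Ck^{-1/2}$ in $L^2$. It differs from $(f,g)^{[k+1]}$ by at most $2K\lambda_{k+1}$ uniformly.

Take a sequence of networks whose laws converge to $\mathsf P\in\mathscr P_1$. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that for each $k$ the number $\lambda_k$, the law of $\xi_k$ and the function $(f,g)^{[k]}$ converge.

The limiting $\lambda_k$ are summable. Hence the limiting functions converge uniformly, as $k\to\infty$, to a continuous map $(f_\infty,g_\infty)$ on $[-K,K]^{\mathbb N}$. By the uniform $L^2$ bound, $\mathsf P$ is the image under this map of the product of the limiting input laws. Its support is the image of the product of their supports.

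Let $\xi^*$ be the coordinatewise maximum of that product. Both $f_\infty$ and $g_\infty-\tau f_\infty$ are nondecreasing, so every $\xi$ in the product satisfies

$$g_\infty(\xi^*)-g_\infty(\xi)\ge\tau\big(f_\infty(\xi^*)-f_\infty(\xi)\big)\ge0.$$

Thus $(f_\infty,g_\infty)(\xi^*)$ is the only point of the support with maximal second coordinate.

*Step 3: The test.* The compact sets $\mathscr P_0$ and $\mathscr P_1$ are disjoint, so their $W_1$-distance is positive. It depends only on $K,\rho,\tau$. Declare a link if the empirical law of the pairs is closer to $\mathscr P_1$ than to $\mathscr P_0$. By (13), the error probability is at most $Ce^{-cn}$. ∎
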